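\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Covariate maps determine the best rate at which pseudo-absence logistic regression can approach a Poisson point process model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Presence-only data are commonly analyzed by logistic regression against a set of ``pseudo-absences.'' Warton and Shepherd showed that, as random or regularly spaced pseudo-absences are added, the slopes and their standard errors converge to those of a Poisson point process model. We find the rate of this convergence for every arrangement of pseudo-absences, and the best rate that any arrangement can achieve, for bounded covariate maps with no smoothness. With $n$ presences and $m$ pseudo-absences on $N$ distinct sites, the smallest attainable worst-case error is of order $n/m+\mu_N$, where $\mu_N$ is the $N$th eigenvalue of an explicit operator computed from the maps. This holds for each individual set of maps, up to constant factors in the error and in $N$, and a remainder $e^{-\sqrt n}$ that is absent under a mild condition. In particular, the rate $m^{-1/2}$ of random pseudo-absences can always be improved to $m^{-1}$. For a polynomial model in $d$ variables with a joint density, of order $(\log n/\log\log n)^d$ sites are necessary and sufficient to reproduce the point process fit to a vanishing fraction of a standard error. Random selection needs many more than $n$.
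\end{abstract}

\section{Background}\label{s:back}

Presence-only data list the locations at which a species has been reported, with no record of where it is absent. To relate such data to maps of environmental variables, ecologists often select further locations, label them as absences, and fit a logistic regression. Warton and Shepherd (2010) explained why this works. For a fixed set of presences, and a growing number $m$ of random or regularly spaced pseudo-absences, the fitted slopes and their standard errors converge to those of a log-linear Poisson point process model. Owen (2007) had obtained the limiting slopes in a related setting, and Glasserman and Li (2021) proved almost sure convergence for a class of losses.

Later work has measured the error for particular ways of choosing pseudo-absences. For random points it is of order $m^{-1/2}$ [Riou-Durand and Chopin (2018); Goldman and Zhang (2022)]. For pixel grids it depends on the spatial regularity of the maps [Baddeley et al.\ (2010)]. Limit distributions are available for random and stratified points when the model is correct [Waagepetersen (2008); Baddeley et al.\ (2014)]. When the model is not correct, Fithian and Hastie (2013) showed that the limiting slopes depend on the ratio of presences to pseudo-absences, and they removed this effect by giving the pseudo-absences infinite weight.

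These results leave three questions, which we call questions of accuracy, location and number. \textit{Accuracy}: which features of an arbitrary arrangement of pseudo-absences determine its error? \textit{Location}: for the maps at hand, how small can the error be made by placing the points well? \textit{Number}: how many points does the best arrangement need? The last two require lower bounds that cover all arrangements, and we know of no earlier bounds of this kind for the pseudo-absence problem.

This paper has two main results, both stated in Section~\ref{s:main} using the notation of Section~\ref{s:model}. The first replaces the limit theorem of Warton and Shepherd (2010) by matching finite-sample upper and lower bounds, valid for every arrangement. The second finds the smallest error over all arrangements, separately for every set of maps. Section~\ref{s:example} works through an example, Section~\ref{s:discuss} discusses the implications, and Appendix~\ref{s:proofs} contains the proofs.

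\section{Pseudo-absence arrangements and their error}\label{s:model}

Let $\A$ be a study region of finite positive area $|\A|$. The $k$ explanatory variables form a bounded measurable map, which we scale so that $x:\A\to[-1,1]^k$. Write $\X=x(\A)$ for its range, and $F$ for the distribution of $x(y)$ when $y$ is uniform on $\A$. We make two assumptions throughout:
\begin{enumerate}
\item $F$ is not concentrated on a hyperplane, so that the slopes are identifiable.
\item $\X$ has at least $k+2$ points, so that the model is not saturated. This is used only for lower bounds.
\end{enumerate}
Put $z=(1,x)$, and define
\[
L(\beta)=\int e^{\beta\cdot x}\,dF(x),\qquad \Lambda(\beta)=\log L(\beta).
\]

A data set consists of $n$ presence points in $\A$, with repeated records allowed. Let $G$ be the empirical distribution of their covariates, and let $\bar z=(1,\bar x)=\int z\,dG$. We write the intensity of the point process model as $ne^{\theta\cdot z}/|\A|$. Apart from a constant, the log-likelihood is then $n$ times
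\begin{equation}\label{e:ppm}
l(\theta)=\theta\cdot\bar z-\int e^{\theta\cdot z}\,dF .
\end{equation}
Its maximizer, when there is one, is $\hat\theta=(-\Lambda(\hat\beta),\hat\beta)$, where the slopes solve $\nabla\Lambda(\hat\beta)=\bar x$.

An \textit{arrangement} is a list of $m$ pseudo-absences in $\A$, occupying at most $N$ distinct sites. (Our $m$ is the $m-n$ of Warton and Shepherd.) A site used several times is one row of the data with a frequency weight, so the cost of fitting depends on $N$ and not on $m$. Let $\nu$ be the empirical distribution of the covariates of the pseudo-absences, and put $\tau=n/m$. We write the log-odds of the logistic regression as $\log\tau+\theta\cdot z$. Apart from a constant, its log-likelihood is $n$ times
\begin{equation}\label{e:bin}
l_\tau(\theta)=\theta\cdot\bar z-\frac1\tau\int\log(1+\tau e^{\theta\cdot z})\,d(\nu+\tau G).
\end{equation}
Denote the maximizer by $\tilde\theta=(\tilde a,\hat\gamma)$. We also allow $m=\infty$. In that case $\tau=0$, the sites carry arbitrary nonnegative weights summing to one, and $l_0(\theta)=\theta\cdot\bar z-\int e^{\theta\cdot z}d\nu$. This is the infinitely weighted logistic regression of Fithian and Hastie (2013), and it is also a quadrature approximation to (\ref{e:ppm}) in the manner of Berman and Turner (1992). The two models take their standard errors from
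\[
V_{\rm ppm}=\{-n\nabla^2l(\hat\theta)\}^{-1},\qquad V_{\rm bin}=\{-n\nabla^2l_\tau(\tilde\theta)\}^{-1}.
\]

Grids and random points are chosen without reference to the presences, and can be reused for many species. We therefore judge an arrangement by its largest error over data sets. Fix any $B>0$, let $\Theta=[-B,B]^k$, and let $\Y_n$ be the collection of all data sets of size $n$ for which $\hat\beta$ exists and lies in $\Theta$. The data need not come from either model. Define
\begin{align*}
E_n&=\sup_{\Y_n}\,\min\{1,\ |\hat\gamma-\hat\beta|\},\\
S_n&=\sup_{\Y_n}\,\min\bigl\{1,\ |\tilde\theta-\hat\theta|+\|V_{\rm ppm}^{-1/2}V_{\rm bin}V_{\rm ppm}^{-1/2}-I\|\bigr\},
\end{align*}
where each minimum is read as 1 if $l_\tau$ has no unique maximizer. Thus $E_n$ measures the slopes alone, while $S_n\ge E_n$ also covers the intercept and the relative error of every standard error. Standard errors are of exact order $n^{-1/2}$ on $\Y_n$, so $\sqrt n\,E_n$ is the slope error on the scale of a standard error.

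Finally, let $L_\nu(\beta)=\int e^{\beta\cdot x}d\nu(x)$, and define
\[
D_j(\nu)=\max_{|\alpha|\le j}\ \sup_{\beta\in\Theta}|\partial^\alpha L_\nu(\beta)-\partial^\alpha L(\beta)|,\qquad j=1,2,
\]
where $\alpha$ is a multi-index. These quantities do not involve the presences.

\section{Sharp rates of equivalence of the two models}\label{s:main}

In this section we first give the error of an arbitrary arrangement, then minimize it, and then evaluate the minimum for polynomial models. The symbols $c$, $C$ and $n_0$ denote positive constants that depend only on the map $x$ and on $B$. They may change from line to line.

When covariates are discrete, data sets of size $n$ can produce only some of the slopes in $\Theta$. This costs a remainder in the lower bounds. The remainder is absent under the following condition:
\begin{itemize}
\item[(R)] For some $\ell_0$, the set of sums of $\ell_0$ points of $\X$ contains an open ball.
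\end{itemize}
For example, (R) holds if $x$ is continuously differentiable on some disc in $\A$ and its values there do not lie in a hyperplane. Indeed, the derivatives of $x$ then span $\R^k$, so $x(y_1)+\cdots+x(y_k)$ has a surjective derivative somewhere. We put
\[
\varepsilon_n=0\quad\text{if (R) holds},\qquad \varepsilon_n=e^{-\sqrt n}\quad\text{otherwise}.
\]

\begin{thm}\label{t:any}
For every arrangement and every $n$,
\begin{equation}\label{e:upper}
E_n\le C\Bigl\{\frac nm+D_1(\nu)\Bigr\},\qquad S_n\le C\Bigl\{\frac nm+D_2(\nu)\Bigr\}.
\end{equation}
For every arrangement and every $n\ge n_0$,
\begin{equation}\label{e:lower}
E_n\ge c\,\min\Bigl\{1,\ \frac nm+D_1(\nu)\Bigr\}-\varepsilon_n .
\end{equation}
That is, the error in the slopes is the sum of a term due to the logistic likelihood and a term due to quadrature, and no arrangement can make one cancel the other.
\end{thm}

Theorem~\ref{t:any} has two immediate consequences.

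First, it identifies all arrangements for which the equivalence holds. By equicontinuity and uniqueness of the Laplace transform, each of $D_1(\nu)\to0$ and $D_2(\nu)\to0$ is equivalent to weak convergence of $\nu$ to $F$. So for fixed $n$, slopes and standard errors converge uniformly over $\Y_n$ whenever $m\to\infty$ and $\nu$ converges weakly to $F$. Under (R), and for $n\ge n_0$, both conditions are also necessary. Since $B$ is arbitrary, this recovers the result of Warton and Shepherd (2010) for bounded maps. It applies to random points always, and to grids when the maps and region are regular enough for Riemann sums to converge.

Second, it allows $n$ to grow. As $n\to\infty$,
\begin{equation}\label{e:iff}
\sqrt n\,E_n\to0\quad\text{if and only if}\quad m/n^{3/2}\to\infty\ \text{ and }\ \sqrt n\,D_1(\nu)\to0 .
\end{equation}
The first condition can be met at no cost by using frequency weights. The second determines the size of the computation. For $N$ equally weighted random sites, $\nabla L_\nu(0)-\nabla L(0)$ is the error of a sample mean, so one needs $N/n\to\infty$.

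The upper bound (\ref{e:upper}) is a perturbation argument, and the term $n/m$ appears in the expansion for random points in Theorem 2 of Riou-Durand and Chopin (2018). The main content of Theorem~\ref{t:any} is (\ref{e:lower}), which covers arrangements designed to offset that term.

We now ask how small the error can be made. Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be the eigenvalues of the operator
\begin{equation}\label{e:H}
(\mathsf Hf)(s)=\frac1{|\Theta/2|}\int_{\Theta/2}L(s+t)f(t)\,dt
\end{equation}
on $L^2(\Theta/2)$, with zeros appended if the rank is finite. These are the eigenvalues in an uncentered principal component analysis of the candidate intensity surfaces $y\mapsto e^{s\cdot x(y)}$, $s\in\Theta/2$.

\begin{thm}\label{t:best}
There is a constant $K$, depending only on $k$, with the following property. For every $N\ge1$ and $1\le m\le\infty$, there is an arrangement of $m$ pseudo-absences on at most $N$ sites such that, for all $n$,
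\begin{equation}\label{e:bestU}
E_n\le S_n\le C\Bigl\{\frac nm+\mu_{\lceil N/K\rceil}\Bigr\}.
\end{equation}
Conversely, every arrangement of $m$ pseudo-absences on at most $N$ sites satisfies, for $n\ge n_0$,
\begin{equation}\label{e:bestL}
E_n\ge c\,\min\Bigl\{1,\ \frac nm+\mu_{N+1}\Bigr\}-\varepsilon_n .
\end{equation}
That is, the best possible error is $n/m+\mu_N$, up to constant factors in the error and in the number of sites, and the remainder $\varepsilon_n$.
\end{thm}

Theorem~\ref{t:best} involves no worst case over maps: both bounds refer to the eigenvalues of the maps at hand. It rests on the quadrature inequalities
\begin{equation}\label{e:quad}
\mu_{N+1}\le\inf_\nu D_1(\nu)\le\inf_\nu D_2(\nu)\le C\mu_{\lceil N/K\rceil},
\end{equation}
in which $\nu$ ranges over probability measures on at most $N$ points of $\X$, and $C$ depends only on $k$ and $B$.

The closest earlier work on (\ref{e:quad}) comes from outside ecology. The first inequality is a low-rank argument of the kind used by Ma, Wu and Yang (2024) for Gaussian mixtures. In the other direction, Theorem 5 of Hayakawa, Oberhauser and Lyons (2022) gives positive quadrature rules for general kernels. In our setting it bounds the root mean square of $L_\nu-L$ over $\Theta/2$ by $2(\sum_{j\ge N}\mu_j)^{1/2}$. Neumayer, Sch\"afer and Ullrich (2026) improve the dependence on the tail sum, but their bound is also on the scale of the \textit{square root} of the eigenvalues.

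For some maps a square root can be absorbed by multiplying $N$ by a constant, but this is not possible in general. A varied habitat of small area $\delta$, in an otherwise uniform region, can contribute a long run of eigenvalues of order $\delta$. The new step in (\ref{e:quad}) is the removal of the square root for every $F$ (Lemma~\ref{l:square}). It plays the role that the doubling of polynomial degree plays in one-dimensional Gaussian quadrature.

Species distribution models often use polynomials in a few environmental variables. The next theorem makes the rates explicit in that case.

\begin{thm}\label{t:poly}
Suppose that $x_{d+1},\ldots,x_k$ are polynomials in $x_1,\ldots,x_d$. (The choice $d=k$ is always available.)
\begin{enumerate}
\item[\textup{(a)}] For all $N$, $\mu_N\le C\exp(-cN^{1/d}\log N)$.
\item[\textup{(b)}] If the distribution of $(x_1,\ldots,x_d)$ under $F$ is not singular with respect to Lebesgue measure, then also $\mu_N\ge c\exp(-CN^{1/d}\log N)$.
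\item[\textup{(c)}] There is a sequence of arrangements, one for each finite $m$ and not depending on $B$ or $n$, which uses $O\{(\log m/\log\log m)^d\}$ sites and has $S_n\le Cn/m$ for every $B$ and $n$.
\end{enumerate}
\end{thm}

Part (c) applies directly in the setting of Warton and Shepherd (2010). For any bounded maps, one sequence of arrangements makes the slopes and standard errors converge at rate $m^{-1}$, for every data set whose point process estimate exists. Under (R) and for $n\ge n_0$, inequality (\ref{e:lower}) shows that no sequence has a better uniform rate.

For maps as in part (b), Theorems~\ref{t:best} and~\ref{t:poly} together show that $\sqrt n\,S_n\to0$ can be achieved with
\begin{equation}\label{e:sites}
N=C\Bigl(\frac{\log n}{\log\log n}\Bigr)^d
\end{equation}
sites. If $C$ is replaced by a small enough constant, then even $\sqrt n\,E_n\to0$ is impossible. Matching polynomial moments, which is the method behind (c), is a standard route to polylogarithmic compression. Related upper and lower bounds for other problems are given by Ma, Wu and Yang (2024) and Wang et al.\ (2025).

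\section{Modeling along an environmental gradient}\label{s:example}

To compare arrangements in a case where $D_1$ can be assessed by hand, take $\A=[0,1]^2$, the single covariate $x(y)=2y_1-1$, and $B=1$. Then $L(\beta)=\sinh(\beta)/\beta$ and (R) holds. For $m\ge n\ge n_0$, the error $E_n$ is therefore of exact order $n/m+D_1(\nu)$.

For $N$ random sites, $D_1$ is of order $N^{-1/2}$ in probability. For the midpoints of a $q\times q$ grid,
\[
L_\nu(\beta)=\frac{\sinh\beta}{q\sinh(\beta/q)},
\]
so $D_1$ is of order $q^{-2}=N^{-1}$. Alternatively, we can place $N$ sites where $x$ equals the Gauss--Legendre nodes, and use the corresponding weights. The classical remainder formula, applied to $e^{\beta x}$ and $xe^{\beta x}$, gives
\[
D_1(\nu)\le \frac{e\,4^N(N!)^4}{\{(2N)!\}^3}.
\]
Five such sites have $D_1<1.3\times10^{-8}$. A $294\times294$ grid, about the size of that used by Warton and Shepherd (2010), has $D_1>2\times10^{-6}$. Part of this contrast arises because the grid contains only 294 distinct covariate values.

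A grid is also sensitive to the spatial layout of the map. To take an extreme case, reset $x$ to zero on an open set of small area that contains the midpoints of all the grids. Then every grid gives the point mass $\nu=\delta_0$, and $D_1$ does not tend to zero. Theorem~\ref{t:poly}(c) applies to this map without change.

\section{Discussion}\label{s:discuss}

We can now answer the three questions of Section~\ref{s:back}. \textit{Accuracy}: the worst-case error of the slopes is governed by $n/m$ and $D_1(\nu)$. The second of these can be computed from the maps before any species is modeled. \textit{Location}: an arrangement matters only through $m$ and the distribution $\nu$ in environmental space, and the eigenvalues of (\ref{e:H}) say how good that distribution can be made. \textit{Number}: the total weight $m$ should be large compared with $n^{3/2}$, while for polynomial models the number of distinct sites need only grow as in (\ref{e:sites}). Deleting covariates cannot increase $D_2$, so the upper bounds also hold for every submodel in an all-subsets search, with the same arrangement.

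The results have several limits. They concern bounded maps, a fixed number of covariates and a bounded set of slopes. The proof gives $K=5\cdot480^k$, which establishes the rate but is too large to guide practice. The moment-matching arrangement of Theorem~\ref{t:poly}(c) is the simpler one to use. Both constructions need integrals over the whole region, although these are computed only once. Finally, the lower bounds are worst-case statements over data sets. They do not rule out a smaller error for a particular species, for data that follow the model closely, or for pseudo-absences chosen after seeing the presences. The sharp dependence on $k$ and $B$ remains open.

\appendix
\section{Proof of theorems}\label{s:proofs}

Constants in $O(\cdot)$ terms depend only on the map and on $B$. Because $\X\subset[-1,1]^k$, the functions $L$ and $L_\nu$ are bounded away from zero on $\Theta$, and their derivatives of each fixed order are bounded there, uniformly in $\nu$. By Assumption 1, $\nabla^2\Lambda$ is positive definite, so $\nabla\Lambda$ is a diffeomorphism of $\R^k$ onto an open set. We will use three classical results.
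\begin{itemize}
\item \textit{Markov's inequality.} A polynomial $p$ of degree at most $q$ on an interval of length $b$ satisfies $\sup|p'|\le(2q^2/b)\sup|p|$.
\item \textit{The Richter--Tchakaloff theorem} [Richter (1957); Bayer and Teichmann (2006)]. Given $r$ integrable functions on a probability space, there is a probability measure on at most $r+1$ points of the space which gives each of them the same integral.
\item \textit{The Remez inequality} of Brudnyi and Ganzburg (1973). If $p$ has total degree at most $q$, and $U$ is a subset of positive measure of a convex body $Z\subset\R^d$, then $\sup_Z|p|\le(4d|Z|/|U|)^q\sup_U|p|$.
\end{itemize}

\subsection{Proof of Theorem~\ref{t:any}}

We prove the upper bounds first. For the lower bound we construct pairs of data sets that have nearly the same point process fit, and show that logistic regression cannot be accurate for both.

\medskip\noindent\textit{Upper bounds.} From (\ref{e:bin}), for $\tau\ge0$,
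\begin{equation}\label{e:score}
\nabla l_\tau(\theta)=\bar z-\int\frac{z\,e^{\theta\cdot z}}{1+\tau e^{\theta\cdot z}}\,d(\nu+\tau G),\qquad
-\nabla^2l_\tau(\theta)=\int\frac{zz^Te^{\theta\cdot z}}{(1+\tau e^{\theta\cdot z})^2}\,d(\nu+\tau G).
\end{equation}
Since $E_n$ and $S_n$ are at most one, we may assume that $\tau+D_1$ is below a small constant. A one-sided difference quotient within $\Theta$, with step $0<t\le B$, bounds each second derivative of $L_\nu-L$ by $2D_1/t+Ct$. Hence $D_2\le C\sqrt{D_1}$, and $D_2$ is small too.

Over $\Y_n$, the estimate $\hat\theta$ stays in a fixed compact set, on which $-\nabla^2l\ge2c_0I$ for some $c_0>0$. Since $\nabla l(\hat\theta)=0$, equation (\ref{e:score}) gives, for $|\theta-\hat\theta|\le1$,
\begin{equation}\label{e:pert}
|\nabla l_\tau(\hat\theta)|\le C(\tau+D_1),\qquad
\|\nabla^2l_\tau(\theta)-\nabla^2l(\hat\theta)\|\le C(\tau+D_2+|\theta-\hat\theta|).
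\end{equation}
So $-\nabla^2l_\tau\ge c_0I$ on a ball of some fixed radius $r_0$ about $\hat\theta$. On the boundary of this ball,
\[
l_\tau(\theta)-l_\tau(\hat\theta)\le r_0|\nabla l_\tau(\hat\theta)|-c_0r_0^2/2<0 .
\]
The concave function $l_\tau$ therefore has a unique maximizer, which lies in the ball and satisfies $|\tilde\theta-\hat\theta|\le|\nabla l_\tau(\hat\theta)|/c_0\le C(\tau+D_1)$. Using (\ref{e:pert}) at $\tilde\theta$ and inverting the two Hessians gives the bound on $S_n$. This proves (\ref{e:upper}).

\begin{lem}\label{l:data}
There are $v\in\R^k$ and a finitely supported signed measure $h$ on $\X$, with
\[
\int z\,dh=0,\qquad\int(v\cdot x)^2\,dh\ne0,
\]
such that the following holds. For each $n\ge n_0$ and $\beta\in\Theta$, there are two data sets in $\Y_n$ whose covariate distributions $G^\pm$ and point process slopes $\beta^\pm$ satisfy
\[
|\beta^\pm-\beta|\le C/n,\qquad\|G^+-G^--2h\|_{\rm TV}\le C/n .
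\]
Under \textup{(R)}, they can be chosen with $\beta^\pm=\beta$.
\end{lem}

\begin{proof}
Each $\nabla\Lambda(\beta)$ is the mean of a distribution equivalent to $F$. By Assumption 1 and the supporting hyperplane theorem, it is interior to the convex hull of $\X$. By compactness, there is a finite set $\X_0\subset\X$ whose convex hull contains in its interior a compact neighborhood $\mathcal C$ of $\nabla\Lambda(\Theta)$. By Assumption 2 we may take $|\X_0|\ge k+2$. Mixing in a small multiple of the uniform distribution on $\X_0$, we see that each $\xi\in\mathcal C$ is the mean of a distribution $G_\xi$ on $\X_0$ with all masses at least some fixed $c_1>0$.

Suppose that $(v\cdot x)^2$ agreed with an affine function on $\X_0$ for every $v$. By polarization, the affine functions on $\X_0$ would form an algebra. This algebra contains the constants and separates points, so it would contain every function on $\X_0$. That is impossible, since its dimension is at most $k+1$. Hence $v$ and $h$ exist, with $h$ supported on $\X_0$. Scale $h$ so that its masses are at most $c_1$ in absolute value. Then $G_\xi\pm h$ are probability distributions with mean $\xi$.

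Take $\xi=\nabla\Lambda\{(1-C_1/n)\beta\}$, and round the masses of $G_\xi\pm h$ up or down to multiples of $1/n$, keeping the total equal to one. The resulting data sets have means $\xi+O(1/n)$. For large $n$ their slopes are therefore $(1-C_1/n)\beta+O(1/n)$, with an implied constant that does not depend on $C_1$. These slopes lie in $\Theta$ if $C_1$ is a large enough constant.

Under (R), let the sums of $\ell_0$ points of $\X$ cover a ball with center $\xi_0$ and radius $\delta$. Fix an integer $\ell$ with $\ell\delta>\sqrt k\,|\X_0|$, and put
\[
n'=n-\ell\ell_0,\qquad \xi=\{n\nabla\Lambda(\beta)-\ell\xi_0\}/n'.
\]
For large $n$, $\xi\in\mathcal C$. Round each of $G_\xi\pm h$ to a set of $n'$ points, whose sum is then within $\sqrt k\,|\X_0|$ of $n'\xi$. Sums of $\ell\ell_0$ further points cover the ball with center $\ell\xi_0$ and radius $\ell\delta$. So these points can be chosen to make the total exactly $n\nabla\Lambda(\beta)$.
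\end{proof}

\noindent\textit{Preparation for the lower bound.} Define
\[
g(\beta)=L(\beta)\nabla L_\nu(\beta)-L_\nu(\beta)\nabla L(\beta)=\iint(x-x')e^{\beta\cdot(x+x')}\,d\nu(x)\,dF(x'),
\]
and let $\|g\|=\sup_\Theta|g|$. We have $\nabla(L_\nu/L)=g/L^2$ and $L_\nu(0)=L(0)=1$, so $|L_\nu-L|\le C\|g\|$ on $\Theta$. Also $\nabla L_\nu-\nabla L=\{g+(L_\nu-L)\nabla L\}/L$. Hence
\begin{equation}\label{e:Dg}
D_1\le C\|g\|.
\end{equation}

The Taylor polynomial of $g$ of degree $q$ has error at most $(C/q)^q$ on $\Theta$. Applying Markov's inequality to this polynomial in each variable gives, for the slopes of Lemma~\ref{l:data},
\[
|g(\beta^\pm)-g(\beta)|\le\frac{Cq^2}{n}\{\|g\|+(C/q)^q\}+2(C/q)^q .
\]
Choose $q=\lceil(n/\log n)^{1/2}\rceil$, so that $(C/q)^q\le e^{-\sqrt n}$ for large $n$. Then
\begin{equation}\label{e:net}
|g(\beta^\pm)-g(\beta)|\le C\{\|g\|/\log n+\varepsilon_n\}.
\end{equation}
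Under (R) the left side is zero, so (\ref{e:net}) holds in that case too.

We may assume $E_n<1$. Then every data set in $\Y_n$ has a logistic fit, with $\nabla l_\tau(\tilde\theta)=0$ and $|\hat\gamma-\hat\beta|\le E_n$. The intercept equation is
\begin{equation}\label{e:int}
1=\int\frac{e^{\tilde\theta\cdot z}}{1+\tau e^{\tilde\theta\cdot z}}\,d(\nu+\tau G).
\end{equation}
The integrand increases strictly with $\tilde\theta\cdot z$ and equals $1/(1+\tau)$ at zero, while the measure has mass $1+\tau$. So $\tilde\theta\cdot z$ vanishes somewhere on $[-1,1]^k$, and
\begin{equation}\label{e:abound}
|\tilde a|\le\sqrt k\,|\hat\gamma|\le C .
\end{equation}
We now consider two cases, separated by a small constant $\tau_0\le1$ to be chosen.

\medskip\noindent\textit{Lower bound when $\tau\le\tau_0$.} Subtract $\bar x$ times (\ref{e:int}) from the slope equations, and divide by $e^{\tilde a}$. This gives
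\[
\int\frac{(x-\bar x)e^{\hat\gamma\cdot x}}{1+\tau e^{\tilde a+\hat\gamma\cdot x}}\,d(\nu+\tau G)=0 .
\]
Replace $\hat\gamma$ by $\hat\beta$, at a cost of $O(E_n)$, and expand in $\tau$. We have $\bar x=\nabla\Lambda(\hat\beta)$, and (\ref{e:int}) gives $e^{\tilde a}=1/L_\nu(\hat\beta)+O(E_n+\tau)$. Therefore
\[
\frac{g(\hat\beta)}{L(\hat\beta)}+\tau\int\{x-\nabla\Lambda(\hat\beta)\}e^{\hat\beta\cdot x}\,dG-\tau\chi(\hat\beta)=O(E_n+\tau^2),
\]
where $\chi(\beta)=L_\nu(\beta)^{-1}\int\{x-\nabla\Lambda(\beta)\}e^{2\beta\cdot x}d\nu$ is bounded and Lipschitz on $\Theta$, uniformly in $\nu$. Apply this to the data sets of Lemma~\ref{l:data}, and use (\ref{e:net}). For every $\beta\in\Theta$ we obtain
\begin{equation}\label{e:expand}
\frac{g(\beta)}{L(\beta)}+\tau\int\{x-\nabla\Lambda(\beta)\}e^{\beta\cdot x}\,dG^\pm-\tau\chi(\beta)=O(\Delta),
\end{equation}
where
\[
\Delta=E_n+\varepsilon_n+\tau^2+\tau/n+\|g\|/\log n .
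\]
Taking the supremum over $\beta$ shows that $\|g\|\le C(\tau+\Delta)$.

Next, because $h$ annihilates affine functions,
\[
v\cdot\int\{x-\nabla\Lambda(\eta v)\}e^{\eta v\cdot x}\,dh=\eta\int(v\cdot x)^2\,dh+O(\eta^2).
\]
Fix a small $\eta>0$ for which this is nonzero and $\eta v\in\Theta$. Subtracting the two equations (\ref{e:expand}) at $\beta=\eta v$ gives $\tau\le C\Delta$. Thus $\tau+\|g\|\le C\Delta$, with $C$ independent of $\tau_0$. If $\tau_0$ is small and $n_0$ is large, the last three terms of $\Delta$ can be absorbed on the left. By (\ref{e:Dg}), $\tau+D_1\le C(E_n+\varepsilon_n)$, which gives (\ref{e:lower}).

\medskip\noindent\textit{Lower bound when $\tau>\tau_0$.} Put $\pi=\tau/(1+\tau)$, so that $\tau_0/2\le\pi<1$, and let $H=\pi G+(1-\pi)\nu$. The score equations read $\bar z=\int z f(\tilde\theta\cdot z)\,dH$, where
\[
f(t)=\frac{e^t}{1-\pi+\pi e^t}=1+(1-\pi)\{t+O(t^2)\}
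\]
uniformly in $\pi$ and in bounded $t$. Now $\bar z-\int z\,dH=(1-\pi)(\bar z-\int z\,d\nu)$. Dividing by $1-\pi$ and using (\ref{e:abound}), we get
\[
\bar z-\int z\,d\nu=\Bigl(\int zz^T\,dH\Bigr)\tilde\theta+O(|\hat\gamma|^2).
\]
Eliminating $\tilde a$ by means of the first coordinate leaves
\begin{equation}\label{e:lda}
\bar x-\int x\,d\nu=\Cov_H(x)\,\hat\gamma+O(|\hat\gamma|^2).
\end{equation}
Apply (\ref{e:lda}) to the two data sets of Lemma~\ref{l:data} at $\beta=\eta v$, with a new small $\eta>0$. Their means differ by $O(1/n)$. Both logistic slopes are $\eta v+O(E_n+1/n)$, and the two covariance matrices differ by $2\pi\int xx^Tdh+O(1/n)$. Subtracting, and taking the inner product with $v$,
\[
2\pi\eta\int(v\cdot x)^2\,dh=O(\eta^2+E_n+1/n).
\]
Choose $\eta$ to be a small multiple of $\tau_0$, and then take $n_0$ large. This gives $E_n\ge c$, and (\ref{e:lower}) follows. \qed

\subsection{Proof of Theorem~\ref{t:best}}

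In this subsection, constants depend only on $k$ and $B$, except when Theorem~\ref{t:any} is invoked. We equip $\Theta/2$ with the uniform probability measure.

For the lower bound, suppose that $\nu$ has at most $N$ atoms. The operator $\mathsf H_\nu$ with kernel $L_\nu(s+t)$ has rank at most $N$, and so
\[
\mu_{N+1}\le\|\mathsf H-\mathsf H_\nu\|\le\sup_\Theta|L-L_\nu|\le D_1(\nu).
\]
Inequality (\ref{e:bestL}) now follows from (\ref{e:lower}).

The upper bound takes four steps. We approximate the exponentials with error of order $\mu_{r+1}^{1/2}$, square this error, select the sites, and round their weights.

\medskip\noindent\textit{Step 1: approximation.} Define $\mathsf M:L^2(\Theta/2)\to L^2(F)$ by
\[
(\mathsf Mf)(x)=\frac1{|\Theta/2|}\int_{\Theta/2}f(s)e^{s\cdot x}\,ds .
\]
Then $\mathsf H=\mathsf M^*\mathsf M$. For $r\ge0$, the singular value decomposition provides a space $V_0\subset L^2(F)$ of dimension at most $r$ with $\dist(\mathsf Mf,V_0)^2\le\mu_{r+1}\|f\|^2$ for all $f$. The function $\psi=\mathsf M1_{\Theta/4}$ is bounded away from zero on $[-1,1]^k$, and $\mathsf M1_{s+\Theta/4}=\psi(x)e^{s\cdot x}$ for $s\in\Theta/4$. So the space $V=\{f/\psi:f\in V_0\}$ satisfies
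\begin{equation}\label{e:width}
\dim V\le r,\qquad\dist_{L^2(F)}(e^{s\cdot x},V)^2\le C\mu_{r+1}\quad\text{for all }s\in\Theta/4 .
\end{equation}

Let $\omega$ be the product probability density on $\Theta/4$ whose factors are rescaled copies of the density $6s(1-s)$ on $[0,1]$. Regard $u_x(s)=e^{s\cdot x}$ as an element of $L^2(\omega)$. Take an orthonormal basis $(v_i)$ of $V$, and put $a_i(s)=\int e^{s\cdot x}v_i(x)\,dF$. Let $P$ be the orthogonal projection of $L^2(\omega)$ onto the span of the $a_i$, and define
\[
Q=I-P,\qquad\rho(x)=\|Qu_x\|^2 .
\]
Since $\rho(x)\le\|u_x-\sum_iv_i(x)a_i\|^2$, Fubini's theorem and (\ref{e:width}) give
\begin{equation}\label{e:rho}
\int\rho\,dF\le C\mu_{r+1}.
\end{equation}

\medskip\noindent\textit{Step 2: squaring the error.} Let $w=\omega*\omega$, a density on $\Theta/2$, and write $U_x$ for $s\mapsto e^{s\cdot x}$ regarded as an element of $L^2(w)$. The distance of $u_x$ from the range of $P$ is $\rho(x)^{1/2}$. The next lemma squares this distance, while increasing the dimension only by a constant factor.

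\begin{lem}\label{l:square}
There is a subspace $W\subset L^2(w)$, of dimension at most $4\cdot30^kr$, such that
\[
\dist(U_x,W)\le\sqrt2\,\rho(x)\qquad\text{for every }x .
\]
\end{lem}

\begin{proof}
We first check that, for every $s$ in the interior of $\Theta/4$,
\begin{equation}\label{e:kappa}
\int\frac{\omega(s)\omega(t)}{w(s+t)}\,dt\le30^k .
\end{equation}
The integral factorizes over coordinates and is unchanged by shifting and rescaling. So it suffices to take $k=1$ and $\omega(s)=6s(1-s)$ on $[0,1]$. For $0\le u\le1$, direct integration gives $w(u)=\frac65u^3(5-5u+u^2)\ge\frac65u^3$. The part of the integral with $s+t\le1$ is therefore at most $30\int_0^\infty st(s+t)^{-3}dt=15$. The other part has the same bound by symmetry.

Define $\mathsf J:L^2(w)\to L^2(\omega)\otimes L^2(\omega)$ by $(\mathsf J\phi)(s,t)=\phi(s+t)$. This is an isometry, and $\mathsf JU_x=u_x\otimes u_x$. Put
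\[
\mathsf R=I-\mathsf J^*(Q\otimes Q)\mathsf J .
\]
Then $0\le\mathsf R\le I$. Since $I-Q\otimes Q=P\otimes I+Q\otimes P$, we also have
\[
\mathsf R\le\mathsf J^*(P\otimes I+I\otimes P)\mathsf J .
\]
Let $(f_i)$ be an orthonormal basis of the range of $P$. The trace of $\mathsf J^*(P\otimes I)\mathsf J$ is the sum of the squared Hilbert--Schmidt norms of the operators $\mathsf T_i:L^2(w)\to L^2(\omega)$ given by
\[
(\mathsf T_i\phi)(t)=\int f_i(s)\phi(s+t)\omega(s)\,ds .
\]
With respect to $w(u)\,du$, the operator $\mathsf T_i$ has kernel $f_i(u-t)\omega(u-t)/w(u)$. By (\ref{e:kappa}),
\[
\|\mathsf T_i\|_{\rm HS}^2=\int f_i(s)^2\omega(s)\Bigl\{\int\frac{\omega(s)\omega(t)}{w(s+t)}\,dt\Bigr\}ds\le30^k .
\]
The term $I\otimes P$ is treated in the same way, so $\tr\mathsf R\le2\cdot30^kr$.

Let $W$ be the span of the eigenvectors of $\mathsf R$ with eigenvalue above $1/2$. Its dimension is at most $4\cdot30^kr$. If $\Pi$ is the orthogonal projection onto $W^\perp$, then $\Pi\le2(I-\mathsf R)$. Hence
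\[
\|\Pi U_x\|^2\le2\langle(I-\mathsf R)U_x,U_x\rangle=2\|Qu_x\otimes Qu_x\|^2=2\rho(x)^2 .\qedhere
\]
\end{proof}

\noindent\textit{Step 3: selecting the sites.} As in Hayakawa, Oberhauser and Lyons (2022), we include the residual $\rho$ among the functions to be integrated exactly. Tile $\Theta$ by $4^k$ translates $t+\Theta/4$. Consider $\rho$ together with the functions
\[
x\mapsto x^\alpha e^{t\cdot x}\langle U_x,\phi\rangle ,
\]
where $\alpha\in\{0,1,2,3\}^k$, $t$ is the center of a tile, and $\phi$ runs through a basis of $W$. For $r\ge1$, the Richter--Tchakaloff theorem, applied on $\A$, gives a probability measure $\nu$ that agrees with $F$ on all these functions. It uses at most $4\cdot480^kr+2\le Kr$ sites, where $K=5\cdot480^k$.

For each such $\alpha$ and $t$, the function $s\mapsto\partial^\alpha(L_\nu-L)(t+s)$ equals $\int x^\alpha e^{t\cdot x}U_x\,d(\nu-F)$. By construction it is orthogonal to $W$, so $U_x$ may be replaced by $\Pi U_x$ in the integral. By Lemma~\ref{l:square} and (\ref{e:rho}),
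\[
\|\partial^\alpha(L_\nu-L)(t+\cdot)\|_{L^2(w)}\le C\int\rho\,d(\nu+F)=2C\int\rho\,dF\le C\mu_{r+1}.
\]
The density $w$ is bounded away from zero on $\Theta/4$. Also, applying the fundamental theorem of calculus in each coordinate shows that every smooth $f$ satisfies
\[
\sup_{\Theta/4}|f|\le C\sum_{\alpha\in\{0,1\}^k}\|\partial^\alpha f\|_{L^2(\Theta/4)} .
\]
Using this on each tile, for the derivatives of $L_\nu-L$ of order at most two, yields $D_2(\nu)\le C\mu_{r+1}$.

If $N\ge K$, take $r=\lfloor N/K\rfloor$. If $N<K$, any single site will do, because $D_2\le C$ and $\mu_1\ge e^{-kB}$. In both cases $D_2(\nu)\le C\mu_{\lceil N/K\rceil}$, which completes the proof of (\ref{e:quad}).

\medskip\noindent\textit{Step 4: rounding the weights.} Let $m$ be finite. We show that any finitely supported probability measure $\nu$ on $\X$ can be replaced by one, $\nu'$, on the same sites, whose masses are multiples of $1/m$ and which satisfies
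\begin{equation}\label{e:round}
D_2(\nu')\le D_2(\nu)+C/m .
\end{equation}
Here $C$ does not depend on the number of sites. The method is the iterated rounding of Beck and Fiala (1981), which is also used in balanced sampling [Deville and Till\'e (2004)]. Karnin and Liberty (2019) obtained errors of order $1/m$ for analytic functions by a different argument.

List the monomials in $x$ as $\phi_1=1,\phi_2,\ldots$, in order of increasing degree. Give each site the real count $m$ times its mass. While $b\ge2$ of the counts are not integers, choose a nonzero perturbation of those $b$ counts that leaves the weighted sums of $\phi_1,\ldots,\phi_{b-1}$ unchanged. Move along it until another count first reaches an integer. The total remains $m$, so $b=1$ cannot occur, and the process ends with nonnegative integer counts.

The sum of $\phi_i$ is unchanged for as long as $b>i$. After that, at most $i$ counts move, each by less than one in total. Hence $|\int\phi_i\,d(\nu'-\nu)|\le i/m$. A monomial of degree at most $q+2$ has index at most $(q+3)^k$. Expanding the exponential, we find for $|\alpha|\le2$ and $\beta\in\Theta$ that
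\[
|\partial^\alpha(L_{\nu'}-L_\nu)(\beta)|\le\frac1m\sum_{q\ge0}\frac{(kB)^q(q+3)^k}{q!}\le\frac Cm .
\]
This proves (\ref{e:round}). Combining Steps 3 and 4 with (\ref{e:upper}) gives (\ref{e:bestU}). \qed

\subsection{Proof of Theorem~\ref{t:poly}}

Let $\mathcal P_q$ be the space of polynomials in $x$ of degree at most $q$, restricted to $\X$. Each of them is a polynomial of degree $O(q)$ in $x_1,\ldots,x_d$, so $\dim\mathcal P_q\le Cq^d$ for $q\ge1$. For $s\in\Theta$, the Taylor polynomial of $e^{s\cdot x}$ of degree $q$ has error at most $(C/q)^q$ on $\X$.

It follows that $\mathsf M$ is within $(C/q)^q$, in operator norm, of an operator of rank at most $\dim\mathcal P_q$. So $\mu_N\le(C/q)^{2q}$ whenever $N>\dim\mathcal P_q$. Taking $q$ of order $N^{1/d}$ proves (a).

For (c), we may assume $m\ge16$. Take $q=\lceil2\log m/\log\log m\rceil$. The Richter--Tchakaloff theorem gives a measure $\nu$ on $O(q^d)$ sites that agrees with $F$ on $\mathcal P_{q+2}$. For every $B$ we then have $D_2(\nu)\le2(C/q)^q\le C/m$. Round $\nu$ as in Step 4, a procedure that does not involve $B$, and apply (\ref{e:round}) and (\ref{e:upper}).

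For (b), there is a set $U_0\subset[-1,1]^d$ of positive Lebesgue measure on which the distribution of $(x_1,\ldots,x_d)$ dominates a positive multiple of Lebesgue measure. Since $\mu_1>0$, we may take $N\ge2$. Put $q=\lceil N^{1/d}\rceil$ and $\delta=B/(4q)$, and let $V$ be the space in (\ref{e:width}) with $r=N-1$. Consider functions of the form
\[
f(x)=p(e^{\delta x_1},\ldots,e^{\delta x_d}),
\]
where $p$ is a polynomial of degree at most $q$ in each variable. There are $(q+1)^d>r$ coefficients. So we can choose $p$ such that $f$ is orthogonal to $V$ and the largest absolute coefficient is one. Each monomial of $p$ contributes an exponential $e^{s\cdot x}$ with $s\in\Theta/4$, and (\ref{e:width}) gives
\begin{equation}\label{e:fsmall}
\|f\|_{L^2(F)}=\dist(f,V)\le C(q+1)^d\mu_N^{1/2}.
\end{equation}

By Chebyshev's inequality, $|f|\le C\|f\|_{L^2(F)}$ on at least half of $U_0$. The image of this subset under $(x_1,\ldots,x_d)\mapsto(e^{\delta x_1},\ldots,e^{\delta x_d})$ lies in $Z=[0,e^B]^d$ and has measure at least $cq^{-d}$. The Remez inequality, with total degree $dq$, gives
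\[
\sup_Z|p|\le C(Cq^d)^{dq}\|f\|_{L^2(F)} .
\]
Repeated use of Markov's inequality on $[0,1]^d$ bounds every coefficient of $p$ by $(2q^2)^{dq}\sup_Z|p|$. Together with (\ref{e:fsmall}), this shows that $1\le(Cq)^{Cq}\mu_N^{1/2}$, which proves (b). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Baddeley, A., Berman, M., Fisher, N. I., Hardegen, A., Milne, R. K., Schuhmacher, D., Shah, R. and Turner, R. (2010). Spatial logistic regression and change-of-support in Poisson point processes. \textit{Electron. J. Stat.} \textbf{4} 1151--1201.

Baddeley, A., Coeurjolly, J.-F., Rubak, E. and Waagepetersen, R. (2014). Logistic regression for spatial Gibbs point processes. \textit{Biometrika} \textbf{101} 377--392.

Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. \textit{Proc. Amer. Math. Soc.} \textbf{134} 3035--3040.

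Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \textit{Discrete Appl. Math.} \textbf{3} 1--8.

Berman, M. and Turner, T. R. (1992). Approximating point process likelihoods with GLIM. \textit{Appl. Statist.} \textbf{41} 31--38.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \textit{Math. USSR-Izv.} \textbf{7} 345--356.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: The cube method. \textit{Biometrika} \textbf{91} 893--912.

Fithian, W. and Hastie, T. (2013). Finite-sample equivalence in statistical models for presence-only data. \textit{Ann. Appl. Stat.} \textbf{7} 1917--1939.

Glasserman, P. and Li, M. (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.

Goldman, D. and Zhang, B. (2022). Asymptotic inference for infinitely imbalanced logistic regression. arXiv:2204.13231.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. \textit{Adv. Neural Inf. Process. Syst.} \textbf{35}. arXiv:2107.09597.

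Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. \textit{Conference on Learning Theory}. arXiv:1906.04845.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Neumayer, S., Sch\"afer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. \textit{J. Mach. Learn. Res.} \textbf{8} 761--773.

Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \textit{Bl. Deutsch. Ges. Versicherungsmath.} \textbf{3} 147--162.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Waagepetersen, R. (2008). Estimating functions for inhomogeneous spatial point processes with incomplete covariate data. \textit{Biometrika} \textbf{95} 351--363.

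Wang, H.-Y., Luo, D., Poggio, T., Chuang, I. L. and Ziyin, L. (2025). A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504.

Warton, D. I. and Shepherd, L. C. (2010). Poisson point process models solve the ``pseudo-absence problem'' for presence-only data in ecology. \textit{Ann. Appl. Stat.} \textbf{4} 1383--1402.

\endgroup

\end{document}
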